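\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dotp}[1]{\langle #1\rangle}

\title{An Instance-Optimal Algorithm for Projecting Onto the\\ Ordered Weighted $\ell_1$ Norm Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

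\begin{document}
\maketitle

\begin{abstract}
An $n$-dimensional vector can be projected onto the ordered weighted $\ell_1$ (OWL) norm ball in $O(n\log n)$ operations. We determine the cost of this projection for each individual vector $z$ outside the ball. We define an explicit quantity $\cE(z)\in[0,n\log n]$ and give a deterministic algorithm that uses $O(n+\cE(z))$ operations. We then prove that no algorithm based on linear tests is faster by more than a constant factor on a random reordering of $z$, even if it was designed for that particular $z$. We also show that sorted vectors can be projected in $O(n)$ operations.
\end{abstract}

\section{Introduction}

When the features of a regression problem are correlated, one often wants a predictor that is sparse and that gives similar features coefficients of equal magnitude. A convex model with this effect is
\begin{equation}\label{eq:reg}
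\operatorname*{minimize}_{x\in\vR^n}\ \tfrac12\|Ax-b\|^2\qquad\text{subject to: }\ \Omega_w(x)\le\varepsilon,
\end{equation}
where $\Omega_w$ is the OWL, or sorted $\ell_1$, norm \cite{bogdan,zeng}. Special cases are the $\ell_1$, $\ell_\infty$ and OSCAR \cite{oscar} norms. Splitting methods for \eqref{eq:reg} project onto the constraint set in every iteration.

Davis \cite{davis} computed this projection exactly by sorting the input and then merging groups of coordinates. Each of the two stages costs $O(n\log n)$, and he suggested that this is unavoidable in the worst case. Yet an $\ell_1$ ball can be handled in linear time \cite{brucker}. We ask how much sorting a given vector, with given weights and radius, really requires.

\textbf{Related work.} Root-finding methods for the OWL projection appear in \cite{zeng} and, recently, in \cite{wuding}. Li and Li \cite{lili} gave a finitely terminating semismooth Newton method that is fast in practice. To our knowledge, $O(n\log n)$ is still the best published bound for exact projection with general weights, even on sorted input. For the related top-$k$-sum constraint, Roth and Cui \cite{rothcui} need $O(n)$ operations after sorting, and Pan and Yan \cite{panyan} avoid the sort. Lim and Wright \cite{limwright} project onto signed permutahedra with $d\ge2$ distinct weights in $O(n\log d)$ operations. This evaluates the proximal map of $\Omega_w$, where the Lagrange multiplier is given in advance.

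Our notion of optimality is the random-order instance optimality of Afshani, Barbay and Chan \cite{abc}, who achieved it for convex hulls. We borrow their way of summing costs into an entropy, together with the partial sorting of Kirkpatrick and Seidel \cite{ks} and the doubly exponential schedule of Chan \cite{chan}. The lower bounds of \cite{abc} concern tests with a bounded number of arguments. Projection algorithms compare long sums, so we need a different argument.

\textbf{Contributions.} We introduce the \emph{chord entropy} $\cE(z)\le n\log n$ (Definition~\ref{def:E}) and prove the following for all weights and radii.
\begin{enumerate}
\item The projection can be computed deterministically in $O(n+\cE(z))$ operations (Theorem~\ref{thm:upper}).
\item For \emph{every} $z$ outside the ball, every linear decision tree that computes the projection makes more than $(\cE(z)-11n)/3$ tests on all but a $2^{-n}$ fraction of the reorderings of $z$ (Theorem~\ref{thm:lower}). Our algorithm and that of \cite{davis} both belong to this model.
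\item On sorted input, which is the setting of the complexity theorem in \cite{davis}, $O(n)$ operations suffice (Theorem~\ref{thm:sorted}).
\end{enumerate}
For example, let $\lambda^*$ be the optimal multiplier, and suppose that the proximal point of $z$ at $(1-\eta)\lambda^*$ has $s$ nonzero entries and $h$ distinct magnitudes. Then the cost on unsorted input is
\[
O\bigl(n\log(2/\eta)+\min\{s\log n,\ n\log h\}\bigr),
\]
even if all weights are distinct. The algorithm is not told $\eta$, $s$ or $h$. Some such margin is necessary: there are vectors that need $\Omega(n\log n)$ tests although their projection has a single nonzero entry. For vectors inside the ball our algorithm is correct and never exceeds $O(n\log n)$ operations, but we do not claim that it is instance optimal there.

\textbf{Organization.} Section~\ref{sec:defs} contains the optimality conditions, the chord entropy, and an operation on partitions called spreading. Section~\ref{sec:alg} presents the algorithms, and Section~\ref{sec:lower} the lower bound. Technical proofs and examples are in the appendix.

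\section{Basic Properties and Definitions}\label{sec:defs}

We count arithmetic operations and comparisons of real numbers at unit cost. Logarithms are in base $2$, and $(a,b]$ denotes $\{a+1,\dots,b\}$. Let $\cT:=\{x\in\vR^n\mid x_1\ge\dots\ge x_n\ge0\}$.

\begin{definition}[The OWL Norm]
For $w\in\cT\setminus\{0\}$, set $\Omega_w(x):=\sum_i w_i|x|_{[i]}$, where $|x|_{[1]}\ge\dots\ge|x|_{[n]}$ are the magnitudes of the entries of $x$. For $\varepsilon>0$, let $P$ be the Euclidean projection onto $\cB:=\{x\mid\Omega_w(x)\le\varepsilon\}$.
\end{definition}

A capital letter denotes the partial sums of the corresponding vector. Thus $W(k)=w_1+\dots+w_k$ for $0\le k\le n$. With $w_{n+1}:=0$, we have
\begin{equation}\label{eq:abel}
\dotp{w,x}=\sum_{k=1}^n(w_k-w_{k+1})X(k).
\end{equation}

\subsection{Optimality Conditions}

The map $P$ commutes with permutations and sign changes. We therefore write $z^0$ for the input and $z\in\cT$ for its sorted vector of magnitudes, and we call the indices of $z$ \emph{ranks}. Our main algorithm does not in general compute $z$. On $\cT$, the map $P$ agrees with the projection onto $\{x\in\cT\mid\dotp{w,x}\le\varepsilon\}$ \cite{zeng,davis}. In terms of partial sums, the KKT conditions of this quadratic program read as follows.

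\begin{proposition}[KKT Conditions]\label{prop:kkt}
Let $y\in\cT$. Then $x=P(y)$ if, and only if, $x\in\cT$ and there is $\lambda\ge0$ such that, with $v_k:=X(k)+\lambda W(k)-Y(k)$ and $x_{n+1}:=0$,
\begin{gather}
v_k\ge0,\qquad v_k(x_k-x_{k+1})=0\qquad(1\le k\le n),\label{eq:kkt1}\\
\dotp{w,x}\le\varepsilon,\qquad\lambda(\varepsilon-\dotp{w,x})=0.\label{eq:kkt2}
\end{gather}
\end{proposition}

Summation by parts gives $\dotp{y-x,x}=\lambda\varepsilon$, so the multiplier $\lambda=\lambda(y)$ is unique. We set $u:=x+\lambda w$. Because $u_k-y_k=v_k-v_{k-1}$, for $k<n$ we have
\begin{equation}\label{eq:break}
x_k>x_{k+1}\quad\Longrightarrow\quad U(k)=Y(k)\ \text{ and }\ y_k\ge u_k>u_{k+1}\ge y_{k+1}.
\end{equation}
When $y=z$, we mark all these objects with a star.

For any $\lambda\ge0$, the conditions $x\in\cT$ and \eqref{eq:kkt1} characterize the projection of $y-\lambda w$ onto $\cT$, which is $\prox_{\lambda\Omega_w}(y)$ \cite{bogdan,zeng}. They imply that
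\begin{equation}\label{eq:major}
X\text{ is the least nondecreasing concave majorant of }Y-\lambda W\text{ on }\{0,\dots,n\}.
\end{equation}
Indeed, $X$ is such a majorant, and it touches $Y-\lambda W$ at $0$ and wherever $x_k>x_{k+1}$. It is affine between these points and constant after the last one.

\begin{lemma}[Monotonicity]\label{lem:mono}
If $y\in\cT$ and $Y\ge Z$, then $\lambda(y)\ge\lambda^*$ and $U\ge U^*$.
\end{lemma}
\begin{proof}
Suppose that $\lambda:=\lambda(y)<\lambda^*$. Then $X(k)>Z(k)-\lambda^*W(k)$ for all $k\ge1$, so $\theta X\ge Z-\lambda^*W$ for some $0<\theta<1$. By \eqref{eq:major} and \eqref{eq:abel}, we get $X^*\le\theta X$ and $\dotp{w,x^*}<\varepsilon$. This contradicts $\lambda^*>0$. Hence $\lambda\ge\lambda^*$. Now $X+(\lambda-\lambda^*)W$ is a nondecreasing concave majorant of $Z-\lambda^*W$, so it is at least $X^*$.
\end{proof}

\subsection{The Chord Entropy}

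A \emph{run} is a maximal interval on which $w$ is constant, and $\cR$ is the partition of $(0,n]$ into runs. The residual $g:=z-x^*$ is nonincreasing: this is clear where $x^*_k=x^*_{k+1}$, and elsewhere it follows from \eqref{eq:break}. Thus $G=\lambda^*W-v^*$ is a concave function lying below the concave function $\lambda^*W$. Each tangent of the lower graph cuts a chord from the upper graph, and we measure the lengths of these chords.

\begin{definition}[Chord Entropy]\label{def:E}
Suppose that $z\notin\cB$, so that $\lambda^*>0$. For $1\le k\le n$, let
\[
\ell_k(j):=G(k)+(j-k)g_k,\qquad I_k:=\{j\in\{0,\dots,n\}\mid\ell_k(j)\le\lambda^*W(j)\}.
\]
The set $I_k$ is an interval containing $k-1$ and $k$. Put $\rho_k:=\max I_k-\min I_k$. If instead $z\in\cB$, let $\rho_k$ be the size of the run containing $k$. In both cases $1\le\rho_k\le n$, and we define
\[
\cE(z):=\sum_{k=1}^n\log\frac{n}{\rho_k}.
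\]
\end{definition}

Informally, $\rho_k$ is the accuracy to which the rank of the $k$-th largest magnitude must be found. For a partition $\cG$ of $(0,n]$, write $H(\cG):=\sum_{B\in\cG}|B|\log(n/|B|)\le n\log|\cG|$.

\begin{proposition}[Bounds on the Chord Entropy]\label{prop:bounds}\leavevmode
\begin{enumerate}
\item For all $z\in\cT$, we have $\cE(z)\le H(\cR)+3n$.
\item Let $z\notin\cB$ and $0<\eta\le1$. Let $\cG_\eta$ consist of the maximal intervals on which $\prox_{(1-\eta)\lambda^*\Omega_w}(z)$ is constant. Then $\cE(z)\le H(\cG_\eta)+n\log(1/\eta)+4n$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

\subsection{Partitions and Spreading}

All partitions consist of intervals of ranks, called \emph{blocks}. Two vectors in $\cT$ \emph{match} on an interval if they have the same first entry, last entry and sum there. For $z$, these three numbers can be found without sorting the interval.

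Given a partition $\cG$, we define the \emph{spread} $y=z^{\cG}$ by
\begin{equation}\label{eq:spread}
Y(k):=\min\{Z(a)+(k-a)z_{a+1},\ Z(b)-(b-k)z_b\}\qquad\text{for }(a,b]\in\cG,\ a\le k\le b.
\end{equation}
On the block $(a,b]$, the vector $y$ consists of copies of $z_{a+1}$, then at most one intermediate value, then copies of $z_b$. Thus $y\in\cT$, and $y$ matches $z$ on every block. By concavity, every $y'\in\cT$ that matches $z$ on every block satisfies $Y'\le Y$.

An interval is \emph{flat} if $w$ is constant on it, and \emph{mixed} otherwise. For any $y\in\cT$, with $u=P(y)+\lambda(y)w$, the \emph{thresholds} of a run $R$ are
\[
\alpha_R(y):=u_{\min R}\qquad\text{and}\qquad\beta_R(y):=u_{\max R}.
\]
A flat interval $(a,b]\subseteq R$ is \emph{cut for $y$} if $\alpha_R(y)$ or $\beta_R(y)$ lies strictly between $y_b$ and $y_{a+1}$. In a family of disjoint flat intervals, at most two per run are cut for $y$.

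The next proposition identifies intervals whose interior has no influence on the rest of the projection.

\begin{proposition}[Exchanging a Block]\label{prop:exchange}
Let $y,y'\in\cT$ match on an interval $B$ and agree outside it, and let $x=P(y)$. Suppose that either
\begin{enumerate}
\item[(i)] $x$ is constant on $B$ and $Y'\le Y$, or
\item[(ii)] $B$ is flat and is not cut for $y$.
\end{enumerate}
Then $y$ and $y'$ have the same multiplier $\lambda$ and the same thresholds, and $P(y')=x$ outside $B$. On $B$, we have $P(y')=x$ if $x$ is constant there, and $P(y')=y'-\lambda w$ otherwise.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exchange}.
\end{proof}

\section{The Algorithm}\label{sec:alg}

Our algorithm starts with a coarse partition $\cG$, projects $z^\cG$ in place of $z$, and uses the result to decide which blocks to split. We call a block of $\cG$ \emph{critical} if it is flat and cut for $z^\cG$, or if it is mixed and $P(z^\cG)$ is not constant on it. Singletons are never critical. The first part of the following proposition tells us when to stop. The other two limit the work spent on flat and on mixed blocks.

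\begin{proposition}[Critical Blocks]\label{prop:critical}
Let $y=z^\cG$, $x=P(y)$ and $\lambda=\lambda(y)$.
\begin{enumerate}
\item\label{part:stop} Suppose that no block is critical. Then $x^*=x$ on each block on which $x$ is constant. Every other block is flat, and $x^*=z-\lambda w$ on it.
\item\label{part:flat} Let $\cC$ be a nonempty family of flat critical blocks. Let $y'\in\cT$ match $z$ on every block and agree with $y$ on every critical block not in $\cC$. Then some member of $\cC$ is cut for $y'$.
\item\label{part:mixed} Let $z\notin\cB$, let $(a,b]$ be a mixed critical block, and let $(a',b']$ be any mixed interval. If $k\le a$ and $b\le a'$, then $\max I_k<b'$. If $k>b$ and $b'\le a$, then $\min I_k>a'$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:critical}.
\end{proof}

Blocks are split along a fixed tree. We assume that $n\ge16$, since smaller inputs can be handled by \cite{davis}. Let $r_j:=2^{4^j}$, so that $r_{j+1}=r_j^4$. Let $J$ be the largest index with $r_J\le n^{1/4}$, and put $q:=r_J$. For $0\le j\le J$, the \emph{nodes of level $j$} are the intervals
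\[
\bigl(\lfloor(i-1)n/r_j\rfloor,\ \lfloor in/r_j\rfloor\bigr],\qquad i=1,\dots,r_j.
\]
Each has at most $2n/r_j$ ranks. The levels are nested, and there are at most $2q$ nodes in total. A node is \emph{deep} if it has a flat parent, and \emph{shallow} otherwise. In particular, deep nodes are flat.

For each block we store the unordered list of the input entries whose ranks lie in it, with ties broken by position. We also store the $O(1)$ numbers that describe \eqref{eq:spread} on it. To \emph{split} a node $B$ of level $j<J$, we distribute its entries among its $r_j^3$ children by recursive linear-time selection \cite{bfprt}. To split a node of level $J$, we sort it and replace it by singletons. Since $\log n<16\log r_J$, in both cases
\begin{equation}\label{eq:splitcost}
\text{splitting a node $B$ of level $j$ costs }O(|B|\log r_j).
\end{equation}

\begin{algo}[Projection of an unsorted vector]\label{alg:main}
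Let $z^0\in\vR^n$, $w\in\cT\setminus\{0\}$ and $\varepsilon>0$.

\noindent\textbf{Initialize:} Let $\cG$ consist of the two nodes of level $0$.

\noindent\textbf{Repeat:}
\begin{enumerate}
\item\label{step:comp} Computation: find $\lambda=\lambda(z^\cG)$, an implicit representation of $x=P(z^\cG)$, and the critical blocks.
\item Tests:
\begin{enumerate}
\item If no block is critical, exit.
\item Otherwise, if some critical block is shallow, split one such block.
\item\label{step:deep} Otherwise, let $j$ be the largest level of a critical block, and split all critical blocks of level $j$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} In each block on which $x$ is constant, replace all magnitudes by that constant. In each other block, subtract $\lambda$ times the common weight of the block from all magnitudes. Restore the signs.
\end{algo}

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg:main} returns $P(z^0)$ after at most $2q+1$ rounds.
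\end{theorem}
\begin{proof}
Every round but the last splits a node, and no node is split twice. The output is correct by Part~\ref{part:stop} of Proposition~\ref{prop:critical}.
\end{proof}

We cannot afford to write down $z^\cG$ in every round. However, there are so few rounds that standard data structures make Step~\ref{step:comp} negligible.

\begin{proposition}[Cost of a Round]\label{prop:round}
With $O(n)$ operations of initial work, and $O(|B|\log n)$ more whenever a node $B$ is sorted, Step~\ref{step:comp} can be performed in $O(q^2\log^4n)$ operations.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

\begin{theorem}[Complexity of Algorithm~\ref{alg:main}]\label{thm:upper}
Algorithm~\ref{alg:main} can be implemented deterministically in $O(n+\cE(z))$ operations.
\end{theorem}
\begin{proof}
Initialization and output cost $O(n)$, and all executions of Step~\ref{step:comp} together cost $O(q^3\log^4n)=O(n)$. The extra work on sorted nodes is absorbed in \eqref{eq:splitcost}. It remains to sum \eqref{eq:splitcost} over the nodes that are split.

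\emph{Shallow nodes.} The nodes of level $0$ cost $O(n)$. Any other shallow node that is split is a child of a mixed node that was split earlier. The bounds \eqref{eq:splitcost} for all children of a node add up to four times the bound for that node. It therefore suffices to consider mixed nodes.

Fix a level $j$, and let $B_i=(a_i,b_i]$, $i=1,\dots,m$, be the mixed nodes of level $j$ that are ever split, from left to right. Set $a_i:=0$ for $i<1$ and $b_i:=n$ for $i>m$. We claim that
\begin{equation}\label{eq:window}
\rho_k\le b_{i+2}-a_{i-2}\qquad\text{for all }k\in B_i.
\end{equation}
If $z\in\cB$, this holds because a run cannot contain a mixed node. Let $z\notin\cB$. If $i+2\le m$, then $B_{i+1}$ is critical in some round and $B_{i+2}$ is mixed, so Part~\ref{part:mixed} of Proposition~\ref{prop:critical} gives $\max I_k\le b_{i+2}$. If $i+2>m$, this inequality is trivial. In the same way $\min I_k\ge a_{i-2}$, which proves \eqref{eq:window}.

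A rank lies in at most five of the intervals $(a_{i-2},b_{i+2}]$, so their lengths sum to at most $5n$. Hence at most $5\sqrt{r_j}$ of them are longer than $n/\sqrt{r_j}$. Using \eqref{eq:window} for the others, we obtain
\[
\sum_{i=1}^m|B_i|\le\frac{10n}{\sqrt{r_j}}+\bigl|\{k\mid\rho_k\le n/\sqrt{r_j}\}\bigr|.
\]
Multiply by $\log r_j=4^j$ and sum over $j$. The first term contributes $O(n)$. In the second term, rank $k$ contributes the sum of those powers $4^j$ that are at most $2\log(n/\rho_k)$, and this sum is at most $\frac83\log(n/\rho_k)$. Thus the shallow nodes cost $O(n+\cE(z))$.

\emph{Deep nodes.} Call a round a \emph{$j$-round} if it executes Step~\ref{step:deep} at level $j$; necessarily $j\ge1$. The deep nodes of level $j$ lie in at most $r_{j-1}$ runs, because their parents are flat. Therefore,
\begin{equation}\label{eq:fewcut}
\text{for any vector in $\cT$, at most $2r_{j-1}$ deep nodes of level $j$ are cut.}
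\end{equation}
In particular, a $j$-round splits at most $2r_{j-1}$ nodes.

Deleting all $i$-rounds with $i<j$ divides the execution into $e_j$ possibly empty stretches, which we call \emph{$j$-epochs}. We claim that a $j$-epoch contains at most $2r_{j-1}$ $j$-rounds.

Fix a $j$-epoch. Let $\cF$ be the family of maximal members among the deep nodes of level less than $j$ that were not split before the epoch. Complete $\cF$ to a partition $\cG'$ by adding singletons, and put $y':=z^{\cG'}$. No member of $\cF$ is split during the epoch. Hence, throughout the epoch, $\cG'$ refines $\cG$, and so $y'$ matches $z$ on every block of $\cG$.

Consider a $j$-round of the epoch, and let $\cC$ be the family of blocks that it splits. Every other critical block is deep and has level less than $j$. Its deep ancestors were split before the epoch, so it belongs to $\cF$, and $y'$ agrees with $z^\cG$ on it. By Part~\ref{part:flat} of Proposition~\ref{prop:critical}, the round splits a deep node of level $j$ that is cut for $y'$. The vector $y'$ is the same for the whole epoch, so the claim follows from \eqref{eq:fewcut}.

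We now have $e_1=1$ and $e_{j+1}\le(1+2r_{j-1})e_j$. Since $r(1+2r)\le r^4$ for $r\ge2$, induction gives $e_j\le r_{j-1}$. The number of deep nodes of level $j$ that are ever split is thus at most $e_j(2r_{j-1})^2\le4r_j^{3/4}$. By \eqref{eq:splitcost}, the deep nodes cost
\[
O\Bigl(\sum_{j\ge1}r_j^{3/4}\,\frac{n}{r_j}\log r_j\Bigr)=O(n).\qedhere
\]
\end{proof}

If the order of the magnitudes is known, the term $\cE(z)$ can be removed by a different method. We use the following theorem of Aggarwal, Guibas, Saxe and Shor \cite{agss}: \emph{the convex hull of $m$ points in $\vR^3$ can be computed in $O(m)$ operations if their first two coordinates are the vertices of a convex polygon, listed in order.} Coplanar quadruples are removed by perturbing the third coordinates symbolically, which yields a triangulation of the faces.

\begin{theorem}[Sorted Input]\label{thm:sorted}
Given $z\in\cT$, we can compute $P(z)$ deterministically in $O(n)$ operations.
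\end{theorem}
\begin{proof}
We may assume that $\dotp{w,z}>\varepsilon$. Let $\varphi(\lambda):=\dotp{w,\prox_{\lambda\Omega_w}(z)}$. It suffices to find the unique root $\lambda^*$ of $\varphi(\lambda)=\varepsilon$, because the majorant \eqref{eq:major} can then be found in one linear scan.

Let $\hat z:=(z_1,\dots,z_n,-z_n,\dots,-z_1)$, and define $\hat w$ in the same way. For $\lambda>0$, let $\hat x\in\vR^{2n}$ list the slopes of the upper hull of the graph of $F:=\hat Z-\lambda\hat W$. Since $F$ is symmetric about $n$, the left half of this hull is the least nondecreasing concave majorant of $Z-\lambda W$. Hence $\dotp{\hat w,\hat x}=2\varphi(\lambda)$.

Put $K':=\{k\mid\hat z_k>\hat z_{k+1}\}$ and $K:=K'\cup\{0,2n\}$. Between consecutive elements of $K$ the function $F$ is convex, so only the points of $K$ matter for its upper hull. The points $(k,\hat Z(k))$, $k\in K$, are the vertices of a convex polygon. We can therefore compute the triangulated lower hull of the points $(k,\hat Z(k),\hat W(k))$, $k\in K$, in $O(n)$ operations.

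This triangulates the polygon. Each $k\in K'$ is the middle vertex of exactly one triangle $a<k<b$. The intervals $(a,b]$, each divided at its $k$, form a binary tree with root $(0,2n]$, in which the parent of a nonroot $k$ is $a$ or $b$. Consequently the vectors
\[
\psi_k:=\frac{\mathbf 1_{(a,k]}}{k-a}-\frac{\mathbf 1_{(k,b]}}{b-k}
\]
are orthogonal to each other and to $\mathbf 1$. Let $\zeta_k:=\dotp{\psi_k,\hat z}>0$ and $\omega_k:=\dotp{\psi_k,\hat w}\ge0$. These numbers and $\|\psi_k\|^2$ can be computed from the partial sums in constant time.

If $\zeta_k<\lambda\omega_k$, then $F(k)$ lies strictly below the chord of $F$ from $a$ to $b$, so $k$ is not on the upper hull of $F$. Suppose that $\zeta_k\ge\lambda\omega_k$. The plane of the triangle gives a number $s$ and an affine function that majorizes $s\hat Z-\hat W$ on $K$, with equality at $a$, $k$ and $b$. These equalities force $s=\omega_k/\zeta_k$, so $\lambda s\le1$. Both terms of
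\[
F=(1-\lambda s)\hat Z+\lambda(s\hat Z-\hat W)
\]
then have a supporting line from above, on $K$, at each of $a$, $k$ and $b$. So all three points lie on the upper hull of $F$.

It follows that the elements of $K'$ on the upper hull form the set $S:=\{k\in K'\mid\zeta_k\ge\lambda\omega_k\}$, and that $S$ is closed under taking parents. The vector $\hat x$ averages $\hat z-\lambda\hat w$ over the intervals into which $S$ divides $(0,2n]$. It is therefore the orthogonal projection of $\hat z-\lambda\hat w$ onto the span of $\mathbf 1$ and the $\psi_k$, $k\in S$. As $\dotp{\hat w,\mathbf 1}=0$, we get
\[
2\varphi(\lambda)=\sum_{k\in K'}\frac{\omega_k}{\|\psi_k\|^2}\max\{\zeta_k-\lambda\omega_k,0\}.
\]
We solve $\varphi(\lambda)=\varepsilon$ by median search, as in \cite{brucker}. Discard the terms with $\omega_k=0$. Evaluating $\varphi$ at the median of the remaining breakpoints $\zeta_k/\omega_k$ determines, for at least half of the terms, which branch of the maximum applies at $\lambda^*$. We combine those terms into one affine function and repeat. The total cost is $O(n)$.
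\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Fix $n$, $w$ and $\varepsilon$. A \emph{linear decision tree} branches three ways on the signs of affine functions of the input, and each leaf returns an affine function of the input. The coefficients are arbitrary real numbers, and a test may involve all $n$ coordinates. The tree must return the correct projection for every input in $\vR^n$.

Algorithm~\ref{alg:main} unfolds into such a tree. Once the signs of the input have been tested, all quantities that it compares or returns are affine in the input, with coefficients determined by $w$, $\varepsilon$ and earlier tests (see Appendix~\ref{app:round}). The same is true of the algorithm in \cite{davis}.

Counting the different outputs cannot give the bound we want, because all reorderings of $z$ may have the same projection. Instead we count the vertices of the regions belonging to the leaves. For a permutation $\sigma$, write $y^\sigma:=(y_{\sigma(1)},\dots,y_{\sigma(n)})$.

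\begin{proposition}[Counting Reorderings]\label{prop:count}
Let $z\notin\cB$. Let $V\subset\vR^n$ be a finite set such that
\begin{equation}\label{eq:subsets}
\sum_{i\in S}p_i\le\lambda^*W(|S|)\qquad\text{for all }p\in V\text{ and }S\subseteq\{1,\dots,n\}.
\end{equation}
Then $g^\sigma\in\operatorname{conv}V$ for at most $24^n|V|\prod_k\rho_k$ permutations $\sigma$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

\begin{theorem}[Lower Bound for Every Instance]\label{thm:lower}
Let $z^0\notin\cB$. Every linear decision tree for $P$ makes more than $(\cE(z)-11n)/3$ tests on all but a $2^{-n}$ fraction of the $n!$ reorderings of $z^0$.
\end{theorem}
\begin{proof}
Let $t:=\lfloor(\cE(z)-11n)/3\rfloor$. We may assume that $t\ge0$.

Consider a leaf of depth at most $t$ that is reached by some $z^{\sigma_0}$, and let $Q$ be the closure of its set of inputs. Then $Q$ is a polyhedron defined by at most $t$ linear constraints. By continuity, $P$ is affine on $Q$, and so is $N(y):=y-P(y)$.

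Let $x^0:=P(z^{\sigma_0})$ and $y\in Q$. For $0<\theta<1$, put $y_\theta:=(1-\theta)y+\theta z^{\sigma_0}$. The functional $\dotp{N(y_\theta),\cdot}$ attains its maximum over $\cB$ at $P(y_\theta)=(1-\theta)P(y)+\theta x^0$, and hence also at $x^0$. Letting $\theta\to0$, we find that
\begin{equation}\label{eq:support}
\dotp{N(y),x^0}=\max_{x\in\cB}\dotp{N(y),x}\qquad\text{for all }y\in Q.
\end{equation}
When $y=z^\sigma$, the right-hand side equals $\dotp{g,x^*}=\lambda^*\varepsilon$. Thus every $z^\sigma$ that reaches the leaf lies in the polytope
\[
Q':=\{y\in Q\cap[0,z_1]^n\mid\dotp{N(y),x^0}=\lambda^*\varepsilon\}.
\]
This polytope is defined by equations and at most $t+2n$ inequalities. A vertex is determined by its set of tight inequalities, so there are at most $2^{t+2n}$ vertices. Let $V$ be their image under $N$. For nonempty $S$ we have $\varepsilon\mathbf 1_S/W(|S|)\in\cB$, so \eqref{eq:support} implies \eqref{eq:subsets}. If $z^\sigma$ reaches the leaf, then $g^\sigma=N(z^\sigma)\in\operatorname{conv}V$.

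There are at most $3^t$ leaves of depth at most $t$. By Proposition~\ref{prop:count}, the tree makes at most $t$ tests on $z^\sigma$ for at most $6^t96^n\prod_k\rho_k$ permutations $\sigma$. Since $P$ commutes with sign changes, the same bound holds if a fixed sign pattern is applied to the vectors $z^\sigma$. Sum over the $2^n$ sign patterns, and use $\prod_k\rho_k=n^n2^{-\cE(z)}$ and $n!\ge(n/e)^n$. The fraction of reorderings of $z^0$ that need at most $t$ tests is then at most
\[
6^t(192e)^n2^{-\cE(z)}\le2^{3t+10n-\cE(z)}\le2^{-n}.\qedhere
\]
\end{proof}

\begin{corollary}[Instance Optimality]\label{cor:opt}
There is an absolute constant $C$ with the following property. For all $w$, $\varepsilon$ and $z^0\notin\cB$, the cost of Algorithm~\ref{alg:main} on the worst reordering of $z^0$ is at most $C$ times the expected cost, on a uniformly random reordering of $z^0$, of any deterministic or zero-error randomized algorithm in the linear decision tree model.
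\end{corollary}
\begin{proof}
Such an algorithm is a distribution over correct trees, and it spends at least $n$ operations writing its output. By Theorem~\ref{thm:lower}, its expected cost is $\Omega(n+\cE(z))$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}[The Proximal Map]
Theorems~\ref{thm:upper} and~\ref{thm:lower} also hold for $\prox_{\lambda\Omega_w}$ with a given $\lambda>0$, and then for every input. Fix all multipliers at $\lambda$, drop \eqref{eq:kkt2}, and always define $\rho_k$ by the chords. Lemma~\ref{lem:mono} is then immediate from \eqref{eq:major}, and the hypothesis $z\notin\cB$ was used only to ensure that $\lambda^*>0$. In the lower bound, every residual $y-\prox_{\lambda\Omega_w}(y)$ has dual norm at most $\lambda$ and so satisfies \eqref{eq:subsets}. We may therefore take $Q'=Q\cap[0,z_1]^n$. The rest of the proofs is unchanged.
\end{remark}

\section{Conclusion}

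In the linear decision tree model, projecting a randomly ordered vector from outside the OWL ball costs $\Theta(n+\cE(z))$, and one deterministic algorithm attains this bound for all instances. The superlinear part of the cost is due entirely to the unknown order, since sorted vectors can be projected in linear time. Our results concern exact arithmetic, and we have not implemented the algorithms or optimized their constants. We leave open the instance complexity of vectors inside the ball, and whether Theorem~\ref{thm:lower} extends to nonlinear tests.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:bounds}}\label{app:bounds}

For $k$ in an interval $(a,b]$ of size $m$, put $d_k:=\min\{k-a,\,b-k+1\}$. Then
\begin{equation}\label{eq:stirling}
\sum_{k\in(a,b]}\log\frac{n}{d_k}\le m\log\frac nm+2\log\frac{m^m}{m!}\le m\log\frac nm+3m.
\end{equation}

Part 1: If $z\in\cB$, then $\cE(z)=H(\cR)$. Otherwise, let $k$ lie in the run $(a,b]$. The function $\lambda^*W-\ell_k$ is affine on $[a,b]$ and nonnegative at $k-1$ and $k$. It is therefore nonnegative on $[a,k]$ or on $[k-1,b]$. Hence $\rho_k\ge d_k$, and we sum \eqref{eq:stirling} over the runs.

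Part 2: Let $\lambda':=(1-\eta)\lambda^*$ and $x':=\prox_{\lambda'\Omega_w}(z)$. Since $X^*+\eta\lambda^*W$ is a nondecreasing concave majorant of $Z-\lambda'W$, we have $X'-X^*\le\eta\lambda^*W$.

Let $(a,b]\in\cG_\eta$, and let $L$ be the affine function that agrees with $\lambda^*W$ at $a$ and $b$. On $[a,b]$ the function $X'$ is affine, so $X'-X^*$ is convex and hence at most $\eta L$. The function $f:=\lambda^*W-L$ is concave and vanishes at $a$ and $b$. On $[a,b]$ we obtain
\[
G-L=Z-X^*-L\le\lambda'W+X'-X^*-L\le(1-\eta)f.
\]
Let $k\in(a,b]$. If $\ell_k-L$ is nondecreasing, then for $k-\eta(k-a)\le j\le k$,
\[
\ell_k(j)-L(j)\le G(k)-L(k)\le(1-\eta)f(k)\le f(j),
\]
so $j\in I_k$. If $\ell_k-L$ is decreasing, the same inequalities with $G$, $L$ and $f$ evaluated at $k-1$ instead of $k$ show that $j\in I_k$ for $k-1\le j\le k-1+\eta(b-k+1)$. In both cases $\rho_k\ge\max\{1,\lfloor\eta d_k\rfloor\}\ge\eta d_k/2$. Now sum \eqref{eq:stirling} over $\cG_\eta$. \qed

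\section{Proof of Proposition~\ref{prop:exchange}}\label{app:exchange}

First we describe $u$ on a run $R$ with thresholds $\alpha\ge\beta$. Let $i\in R$, so that $\beta\le u_i\le\alpha$. If $u_i>\beta$, the first $k\ge i$ with $x_k>x_{k+1}$ satisfies $k<\max R$, and \eqref{eq:break} gives $y_i\ge y_k\ge u_k=u_i$. Symmetrically, if $u_i<\alpha$, then $y_i\le u_i$. Together these give
\begin{equation}\label{eq:clip}
u_i=\min\{\alpha,\max\{\beta,y_i\}\}\qquad(i\in R).
\end{equation}

Let $B=(a,b]$ and $\lambda=\lambda(y)$. We exhibit a vector $x'$ that satisfies Proposition~\ref{prop:kkt} for $y'$ with the same $\lambda$. In every case $x'$ agrees with $x$ outside $B$ and matches $x$ on $B$, so $v'_k=v_k$ unless $a<k<b$.

Case (i): Take $x'=x$. Then $v'=v+Y-Y'\ge0$, and $x_k=x_{k+1}$ for $a<k<b$. So the conditions hold.

Case (ii): Let $R$ be the run containing $B$. Because $B$ is not cut, one of the following three possibilities occurs. Note that on $B$ the entries of both $y$ and $y'$ lie between $y_b$ and $y_{a+1}$.
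\begin{enumerate}
\item $y_b\ge\alpha$. By \eqref{eq:clip}, $u=\alpha$ on $B$, so $x$ is constant there. Take $x'=x$. For $a<k<b$ we have $v'_k=v_b+\sum_{i=k+1}^b(y'_i-\alpha)\ge0$.
\item $y_{a+1}\le\beta$. Then $u=\beta$ on $B$. Take $x'=x$. For $a<k<b$ we have $v'_k=v_a+\sum_{i=a+1}^k(\beta-y'_i)\ge0$.
\item $\beta\le y_b\le y_{a+1}\le\alpha$. Then $x=y-\lambda w$ on $B$, and $v_k$ is constant for $a\le k\le b$. If $x$ is constant on $B$, then so is $y$, and $y'=y$. Otherwise $v_k=0$ for one, and hence for all, such $k$. Take $x'=y'-\lambda w$ on $B$. Then $v'=v$. Since $x'$ matches $x$ on the flat interval $B$, we also have $x'\in\cT$ and $\dotp{w,x'}=\dotp{w,x}$.
\end{enumerate}
Only the last possibility changes $x$, and it does so only strictly between the first and last ranks of $B\subseteq R$. No such rank is an end of a run, so the thresholds are unchanged. \qed

\section{Proof of Proposition~\ref{prop:critical}}\label{app:critical}

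Let $y'\in\cT$ match $z$ on every block, so that $Y'\le Y$. Replacing $y$ by $y'$ on a noncritical block produces a vector in $\cT$, and Proposition~\ref{prop:exchange} applies: use (i) if the block is mixed and (ii) if it is flat. The multiplier, the thresholds, and the projection outside the block are preserved. We can therefore make this replacement on all noncritical blocks, one after another.

Part~\ref{part:stop}: Apply this observation with $y'=z$.

Part~\ref{part:flat}: Let $y''$ agree with $y$ on the members of $\cC$ and with $y'$ elsewhere. It arises from $y$ by replacing the noncritical blocks, so it has the thresholds of $y$. Suppose that no member of $\cC$ is cut for $y'$. Then $y''$ also arises from $y'$ by exchanges of type (ii), so it has the thresholds of $y'$. Thus $y$ and $y'$ have the same thresholds. They also match on the members of $\cC$, which are cut for $y$. These members are therefore cut for $y'$, a contradiction.

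Part~\ref{part:mixed}: There is an index $p$ with $a<p<b$ and $x_p>x_{p+1}$. By Lemma~\ref{lem:mono}, we have $U^*\le U$.

Suppose that $k\le a$ and $b\le a'$. By \eqref{eq:break}, $u_{p+1}<y_p\le z_k$. By \eqref{eq:spread}, $Y(p)\le Z(k)+(p-k)z_k$. Hence
\[
U^*(p+1)\le U(p+1)=Y(p)+u_{p+1}<Z(k)+(p+1-k)z_k.
\]
If $x^*_k=x^*_{p+1}$, we subtract $X^*(p+1)=X^*(k)+(p+1-k)x^*_k$ and obtain $\lambda^*W(p+1)<\ell_k(p+1)$. So $p+1\notin I_k$. Otherwise $x^*_c>x^*_{c+1}$ for some $c$ with $k\le c\le p$. Then concavity of $G$ and \eqref{eq:break} give $\ell_k(c)\ge G(c)=\lambda^*W(c)$ and $g_k\ge g_c\ge\lambda^*w_c$. Since $w_{b'}<w_{a'+1}\le w_c$ and $\lambda^*>0$,
\[
\ell_k(b')\ge\lambda^*\bigl(W(c)+(b'-c)w_c\bigr)>\lambda^*W(b').
\]
So $b'\notin I_k$. As $I_k$ is an interval containing $k$, both cases give $\max I_k<b'$.

Now suppose that $k>b$ and $b'\le a$. Then $u_p>y_{p+1}\ge z_k$ and $Y(p)\le Z(k)-(k-p)z_k$. Hence
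\[
U^*(p-1)\le Y(p)-u_p<Z(k)-(k-p+1)z_k.
\]
If $x^*_p=x^*_k$, subtracting $X^*(p-1)=X^*(k)-(k-p+1)x^*_k$ shows that $p-1\notin I_k$. Otherwise $x^*_c>x^*_{c+1}$ for some $c$ with $p\le c<k$. Then $\ell_k(c)\ge\lambda^*W(c)$ and $g_k\le g_{c+1}\le\lambda^*w_{c+1}$. Since $w_{a'+1}>w_{b'}\ge w_{c+1}$,
\[
\ell_k(a')\ge\lambda^*\bigl(W(c)-(c-a')w_{c+1}\bigr)>\lambda^*W(a').
\]
Both cases give $\min I_k>a'$. \qed

\section{Proof of Proposition~\ref{prop:round}}\label{app:round}

We tabulate $W$, and the ends of the run containing each rank, at the start. Let $y=z^\cG$ and $\varphi(\lambda):=\dotp{w,\prox_{\lambda\Omega_w}(y)}$. By \eqref{eq:major}, the entries of $\prox_{\lambda\Omega_w}(y)$ are the positive parts of the slopes of the upper hull of the points $(k,Y(k)-\lambda W(k))$. An edge from $k$ to $k'$ has slope $\bar y-\lambda\bar w$, where bars denote means over $(k,k']$. If this slope is positive, the edge contributes
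\begin{equation}\label{eq:edge}
(k'-k)\,\bar w\,\bar y-\lambda\,(k'-k)\,\bar w^2
\end{equation}
to $\varphi(\lambda)$. We store a hull as a balanced search tree of its edges, in which each subtree records the sums of the two coefficients in \eqref{eq:edge}. Updates, splits and joins take $O(\log n)$ operations. We perform them by path copying \cite{dsst}, so that old versions remain available.

\emph{Local hulls.} The ranks are partitioned into at most $q$ nodes, each of which is either a block of $\cG$ or a sorted node. For such a node $B$, consider the upper hull of the points with $k\in B$.

If $B$ is a block, then $Y$ has at most three affine pieces on $B$, and $Y-\lambda W$ is convex on each. Only the ends of the pieces matter, so the hull can be built in $O(1)$ operations for any $\lambda\ge0$.

If $B$ is sorted, then $Y=Z$ on $B$ from then on, and we precompute its hull for all $\lambda\ge0$ by merging adjacent groups, as in \cite{davis}. At $\lambda=0$, the chain through all the points is concave. Two adjacent edges with means $(\bar z,\bar w)$ and $(\bar z',\bar w')$ remain in concave position until $\lambda$ reaches $(\bar z-\bar z')/(\bar w-\bar w')$, and forever if $\bar w=\bar w'$. At that value we merge them. Since $\bar w\ge\bar w'$, the deleted vertex stays on or below the new edge for all larger $\lambda$. By induction, the chain is always the upper hull. There are fewer than $|B|$ merges. With a priority queue, we process them in order and store every version in $O(|B|\log n)$ operations.

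\emph{Evaluating $\varphi$.} Given $\lambda$, we select the right version for each sorted node by binary search. Starting from the point $(0,0)$, we then concatenate the local hulls from left to right. Each concatenation finds the common upper tangent of two separated hulls by binary search \cite{ovl}, and then performs $O(1)$ splits and joins. This takes $O(\log^2n)$ operations. Finally we split off the edges of nonpositive slope and read $\varphi(\lambda)$ at the root. The total is $O(q\log^2n)$ operations, after which any entry of the proximal point can be read in $O(\log n)$ operations. The evaluation branches on $\lambda$ only by comparing it with a merge time or by comparing slopes with each other or with zero. These are sign tests of affine functions of $\lambda$.

\emph{Finding the multiplier.} If $\varphi(0)\le\varepsilon$, then $\lambda(y)=0$. Otherwise $\lambda(y)>0$ is the unique root of $\varphi(\lambda)=\varepsilon$, by Proposition~\ref{prop:kkt}. By \eqref{eq:abel} and \eqref{eq:major}, $\varphi$ is nonincreasing, so one evaluation compares any given positive number with $\lambda(y)$.

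Following Megiddo \cite{megiddo}, we run the evaluation at the unknown value $\lambda(y)$, and we decide each sign test by comparing $\lambda(y)$ with the root of the tested function. This costs $O(q^2\log^4n)$ operations. It yields the hull at $\lambda(y)$ and an equation $c_0-c_1\lambda(y)=\varepsilon$. Here $c_1>0$, because $\varepsilon>0$ forces some edge of positive slope to have $\bar w>0$. We solve for $\lambda(y)$. Each of the at most $q$ nonsingleton blocks can then be tested for criticality by reading $x$ at its ends and, if it is flat, at the ends of its run.

In all tested functions, and in the last equation, the coefficient of $\lambda$ depends only on $w$ and on ranks, while the constant term is affine in $z$. All roots are therefore affine in $z$, and every test is a linear test in the sense of Section~\ref{sec:lower}. \qed

\section{Proof of Proposition~\ref{prop:count}}\label{app:count}

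The \emph{profile} of a permutation $\pi$ is the sequence $c_k:=|\{i\le k\mid\pi(i)>k\}|$, $0\le k\le n$. The following lemma comes from the classical correspondence between permutations and weighted Motzkin paths; see \cite{gpp}.

\begin{lemma}\label{lem:motzkin}
There are at most $3^n$ profiles, and at most $\prod_{k=1}^n(2c_k+1)$ permutations have a given profile.
\end{lemma}
\begin{proof}
View $\pi$ as a matching between two copies of $\{1,\dots,n\}$. At step $k$, reveal the edges whose larger endpoint is $k$. Before this step, each side has $c:=c_{k-1}$ unmatched vertices below $k$. There is one way to obtain $c_k=c+1$, there are $2c+1$ ways to obtain $c_k=c$, and there are $c^2$ ways to obtain $c_k=c-1$. No other value is possible, which gives the first claim.

Since $c_0=c_n=0$, there are as many steps from $c-1$ up to $c$ as from $c$ down to $c-1$. Move one factor $c$ from each such down step to an up step. Step $k$ then carries the factor $c_k$, $2c_k+1$ or $c_k+1$.
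\end{proof}

For each $p\in V$, fix a permutation $\tau_p$ such that $\tau_p(i)$ is the rank of $p_i$ in a nonincreasing ordering of $p$. Write $p(S):=\sum_{i\in S}p_i$.

Suppose that $g^\sigma$ is a convex combination, with positive coefficients, of some points of $V$. Let $S_k:=\{i\mid\sigma(i)\le k\}$. For each point $p$ in the combination, put
\[
\delta_k(p):=\lambda^*W(k)-p(S_k)\ge0.
\]
The weighted mean of $\delta_k(p)$ is $\lambda^*W(k)-G(k)=v^*_k$. In particular, $\delta_k(p)=0$ whenever $v^*_k=0$. Let $\xi_k(p):=\delta_k(p)/v^*_k$, with $0/0:=0$. The weighted mean of $\sum_k\xi_k(p)$ is at most $n$, so we can choose $p$ in the combination with $\sum_k\xi_k(p)\le n$. We drop $p$ from the notation for $\delta_k$ and $\xi_k$.

Let $S'_k:=\{i\mid\tau_p(i)\le k\}$ and $c_k:=|S_k\setminus S'_k|$. Then $(c_k)$ is the profile of $\tau_p\circ\sigma^{-1}$. We claim that
\begin{equation}\label{eq:profile}
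2c_k+1\le4\rho_k(1+\xi_k).
\end{equation}
This is clear if $c_k\le\rho_k$, so let $c:=c_k\ge\rho_k+1$. The sets $S_k\cup S'_k$ and $S_k\cap S'_k$ have sizes $k+c$ and $k-c$, and $p(S'_k)\ge p(S_k)$. By \eqref{eq:subsets},
\[
\lambda^*W(k+c)+\lambda^*W(k-c)\ge p(S_k)+p(S'_k)\ge2\lambda^*W(k)-2\delta_k.
\]
The function $f:=\lambda^*W-\ell_k$ is concave and $f(k)=v^*_k$. Since $\ell_k$ is affine, the last inequality says that
\[
f(k+c)+f(k-c)\ge2v^*_k-2\delta_k.
\]
The points $k\pm(\rho_k+1)$ lie between $k-c$ and $k+c$ but outside $I_k$, so $f$ is negative at both. By concavity,
\[
f(k\pm c)<v^*_k\Bigl(1-\frac{c}{\rho_k+1}\Bigr).
\]
Together these give $\delta_k>c\,v^*_k/(\rho_k+1)$. This is impossible if $v^*_k=0$. Otherwise $c<(\rho_k+1)\xi_k\le2\rho_k\xi_k$, which proves \eqref{eq:profile}.

By the inequality of arithmetic and geometric means, $\prod_k(1+\xi_k)\le2^n$. Hence
\[
\prod_{k=1}^n(2c_k+1)\le8^n\prod_{k=1}^n\rho_k.
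\]
The permutation $\sigma$ is determined by $p$ and $\tau_p\circ\sigma^{-1}$. There are $|V|$ choices for $p$. By Lemma~\ref{lem:motzkin}, at most $3^n\cdot8^n\prod_k\rho_k$ permutations have a profile that satisfies the last inequality. \qed

\section{Two Examples}\label{app:examples}

\textbf{A hard vector with a sparse projection.} For any $w$, let $x^*:=(\varepsilon/w_1,0,\dots,0)$ and $z:=w+x^*$. Proposition~\ref{prop:kkt} holds with $\lambda^*=1$ and $v^*=0$. Here $g=w$, so $\rho_k$ is the size of the run containing $k$, and $\cE(z)=H(\cR)$. For distinct weights this equals $n\log n$. Theorem~\ref{thm:lower} thus confirms, for linear decision trees, the worst-case lower bound suggested in \cite{davis}, on an input whose projection has one nonzero entry.

\textbf{One projection, all complexities.} Take the OSCAR weights $w_k=n-k+1$. For $n^{-2}\le\eta\le1/2$, let
\[
z:=(1-\eta)w+\Bigl(\frac{\eta(n+1)}2+\frac{\varepsilon}{W(n)}\Bigr)\mathbf 1.
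\]
Proposition~\ref{prop:kkt} holds with $x^*=(\varepsilon/W(n))\mathbf 1$, $\lambda^*=1$ and $v^*_j=\eta j(n-j)/2\le\eta n^2/8$. Moreover,
\[
\ell_k(j)-G(j)=\tfrac12(1-\eta)(j-k)(j-k+1).
\]
So $j\in I_k$ implies $(j-k)(j-k+1)\le\eta n^2/2$, and therefore $\rho_k\le\sqrt{2\eta n^2+1}\le2n\sqrt\eta$. On the other hand, $\prox_{(1-\eta)\Omega_w}(z)$ is constant. With Part 2 of Proposition~\ref{prop:bounds}, we obtain
\[
\tfrac12n\log(1/\eta)-n\le\cE(z)\le n\log(1/\eta)+4n.
\]
The optimal cost is thus $\Theta(n\log(1/\eta))$. As $\eta$ varies, it ranges from $\Theta(n)$ to $\Theta(n\log n)$, while the weights, the radius, the multiplier and the projection all stay the same.

\end{document}
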